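\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[letterpaper]{geometry}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\En}{\mathbb{E}_n}

\begin{document}
\title{Quantile Partial Correlation with High-Dimensional Time Series: A Short Proof by Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of \citet{CL}, the uniform convergence of the sample quantile partial correlation (QPC) for $\beta$-mixing data. We compare the dual solution of the quantile regression with one explicit feasible point. The comparison bounds the number of residuals that change sign, and reduces the theorem to the concentration of finitely many bounded averages and a count of exact fits. No convergence rate for the quantile regression coefficients, empirical process inequality or covering argument is needed. The conclusion is also stronger: two of the three terms in the probability bound disappear, and the range of the rate exponent widens from $\kappa<1/4$ to $\kappa<1/2$.
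\newline
\emph{Keywords: quantile partial correlation; variable screening; $\beta$-mixing; regression rank scores; duality.}
\end{abstract}

\section{Introduction}

Downside risk to economic growth is commonly measured by a low conditional quantile of GDP growth, known as growth-at-risk \citep{ABG}. The candidate predictors of this quantile often outnumber the available quarters, so a forecaster must first decide which of them to keep.

Variable screening, introduced by \citet{FL}, makes this decision by ranking the predictors according to a simple statistic. For quantile regression, a natural statistic is the quantile partial correlation (QPC) of \citet{LLT}. \citet{MLT} develop QPC screening for i.i.d.\ data, and \citet{CL} extend it to stationary $\beta$-mixing data. In both papers, the screening guarantees rest on an exponential bound for the largest difference between sample and population QPCs.\footnote{QPC-based selection is also used for growth-at-risk by \citet{ACDL}, whose text we were unable to consult. The results of \citet{MLT} are quoted as restated by \citet{CL}.}

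The existing proof of this bound is long. Following the plan of \citet{MLT}, Chen and Lee treat the least squares coefficients, the quantile regression coefficients, the numerator and the denominator in four separate lemmas. These use Knight's identity, a Talagrand-type inequality for blocked empirical processes, a supremum over perturbed residual signs and a covering of the unit ball, along with a scalar Bernstein inequality.

In this study, we use the fact that the sample QPC depends on the quantile regression only through the signs of its residuals. These signs can be controlled directly. We start from the signs of the population residuals and alter them only where the residual is small, so that they become exactly orthogonal to the regressors in the sample. A one-line optimality comparison then shows that few signs can change. The only concentration result required is the scalar inequality of \citet{MPR}, which Chen and Lee also use. The resulting bound implies theirs, and it covers the range of exponents originally stated by \citet{MLT}.

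The ingredients have precedents. The dual solutions of the quantile regression program of \citet{KB} are, up to a shift, the regression rank scores of \citet{GJ}. They are used in high dimensions by \citet{BC} and \citet{BK}, and the same duality appears in the panel analysis of \citet{CGWW}. Freezing the signs of residuals outside a narrow band is the idea behind the preprocessing algorithm of \citet{PK}. Constructing a dual point by least squares is standard in sparse recovery \citep{Fuchs,CT}. Our count of exact fits combines the usual general position argument with the comparison to independent observations in \citet{Yu}. Our contribution is the combination of these ideas in Lemmas \ref{lem:sign}--\ref{lem:fits}.

Section 2 defines the QPC, Section 3 states the assumptions and results, and Section 4 concludes. All proofs are in the appendix.

Throughout, $\psi_\tau(u)=\tau-1(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$ for a fixed $\tau\in(0,1)$. The Euclidean norm is $\|\cdot\|$, and $\lambda_{\min}$ is the smallest eigenvalue. We write $\En h=n^{-1}\sum_{i=1}^n h_i$ and $\|h\|_n=(\En h^2)^{1/2}$. Constants never depend on $n$, $p_n$ or $j$.

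\section{Model Framework and QPC Screening}

We observe $\{Y_{i+1},X_i\}_{i=1}^n$, with a real response $Y_{i+1}$ and covariates $X_{i,1},\dots,X_{i,p_n}$. An intercept is represented by $X_{i,0}=1$. Each candidate $j\in\{1,\dots,p_n\}$ has a nonrandom conditioning set $S_j\subseteq\{0,\dots,p_n\}\setminus\{j\}$, and $r_n\ge1$ is an upper bound for all $|S_j|$. Whether the intercept is counted in $r_n$ affects only constants.

Let $\alpha_j^0$ minimize $E[\rho_\tau(Y_{i+1}-X_{i,S_j}^T\alpha)-\rho_\tau(Y_{i+1})]$, and let $\theta_j^0$ minimize $E(X_{i,j}-X_{i,S_j}^T\theta)^2$. Let $\hat\alpha_j$ and $\hat\theta_j$ be any minimizers of the corresponding sample averages. The population and sample residuals are
\begin{align*}
\varepsilon_{i,j}&=Y_{i+1}-X_{i,S_j}^T\alpha_j^0, & V_{i,j}&=X_{i,j}-X_{i,S_j}^T\theta_j^0,\\
\hat\varepsilon_{i,j}&=Y_{i+1}-X_{i,S_j}^T\hat\alpha_j, & \hat V_{i,j}&=X_{i,j}-X_{i,S_j}^T\hat\theta_j.
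\end{align*}
Put $\sigma_j^2=EV_{i,j}^2$ and $\hat\sigma_j^2=n^{-1}\sum_i\hat V_{i,j}^2$.\footnote{With an intercept or centered covariates, $\sigma_j^2$ is the variance of $V_{i,j}$. Chen and Lee identify the two quantities in the proof of their Lemma 4.} The QPC of $Y_{i+1}$ and $X_{i,j}$ given $X_{i,S_j}$, and its sample version, are
\[
qpcor_{\tau,j}=\frac{E[\psi_\tau(\varepsilon_{i,j})V_{i,j}]}{\sqrt{\tau(1-\tau)}\,\sigma_j},
\qquad
\widehat{qpcor}_{\tau,j}=\frac{n^{-1}\sum_i\psi_\tau(\hat\varepsilon_{i,j})\hat V_{i,j}}{\sqrt{\tau(1-\tau)}\,\hat\sigma_j}.
\]
The sample version may be given any value when $\hat\sigma_j=0$. Screening at a threshold $v_n$ retains the set $\hat M_{v_n}=\{j:|\widehat{qpcor}_{\tau,j}|\ge v_n\}$.

\section{Theory of QPC}

We first list the conditions, and then state the uniform convergence theorem and the screening property that follows from it. Each condition is imposed for all $j$, with common positive constants.

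\begin{assumption}\label{a:mix}
The sequence $\{(Y_{i+1},X_{i,j},X_{i,S_j})\}_i$ is strictly stationary, and its $\beta$-mixing coefficients satisfy $\beta(k)\le e^{-Bk}$ for $k\ge1$.\footnote{Consider the observations up to time $i$ and those from time $i+k$ on. The coefficient $\beta(k)$ is the supremum over $i$ of the total variation distance $\sup_A|P(A)-Q(A)|$ between their joint law $P$ and the product $Q$ of their two laws. This agrees with the definition by finite partitions, and it dominates the strong mixing coefficient.}
\end{assumption}

\begin{assumption}\label{a:bound}
All covariates are bounded in absolute value by $M_1\ge1$, and $|X_{i,S_j}^T\theta_j^0|\le M_2$.
\end{assumption}

\begin{assumption}\label{a:eigen}
$\lambda_{\min}(EX_{i,S_j}X_{i,S_j}^T)\ge m$ and $\sigma_j^2\ge c_\sigma$.
\end{assumption}

\begin{assumption}\label{a:density}
Given $X_i$, the response $Y_{i+1}$ has a density that is at most $\overline f$ everywhere, and at least $\underline f$ within distance $\eta_0$ of $X_{i,S_j}^T\alpha_j^0$.
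\end{assumption}

\begin{rem}\label{rem:assu}
These are Assumptions 3.1--3.4 of \citet{CL} in the form in which their proof uses them. Three points are made explicit.
\begin{enumerate}
\item Mixing is joint in the variables entering one QPC. They use this whenever they apply Bernstein's inequality to products of these variables.
\item No density is bounded away from zero on the whole line. We impose their lower bound only near the population fit, which is where the proof of their Lemma 2 invokes it.
\item The bound $\sigma_j^2\ge c_\sigma$ is introduced inside their proof of Theorem 1. Appendix \ref{app:CL} shows that the theorem is false without it.
\end{enumerate}
We do not need their constants $M_3$ and $M_4$, their upper eigenvalue bound, or Lipschitz continuity of the density.
\end{rem}

\begin{thm}\label{thm:main}
Suppose Assumptions \ref{a:mix}--\ref{a:density} hold. Let $0<\kappa<1/2$, and let $r_n\le Cn^\gamma$ with $0\le\gamma<\min(2\kappa,1-2\kappa)$. For every $C^*>0$ there is $c>0$ such that, for all sufficiently large $n$,
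\[
P\Big(\max_{1\le j\le p_n}\big|\widehat{qpcor}_{\tau,j}-qpcor_{\tau,j}\big|\ge C^*r_n^{1/2}n^{-\kappa}\Big)
\le p_n\exp\Big(-\frac{c\,n^{1-2\kappa}}{r_n}\Big).
\]
\end{thm}

Theorem 1 of \citet{CL} bounds the same probability, for some $C^*$ and for $0<\kappa<1/4$ and $0\le\gamma<2\kappa$, by $p_nA_n$, where
\[
A_n=\tilde C_1r_ne^{-\tilde C_2n^{1-2\kappa}/r_n}+\tilde C_3e^{-\tilde C_4n^{1-4\kappa}}+\tilde C_5n^{1/2}e^{-Bn^{1/2}}.
\]
When $\kappa<1/4$ we have $\min(2\kappa,1-2\kappa)=2\kappa$. Theorem \ref{thm:main} therefore covers their entire range, and the first term of $A_n$ alone suffices. For fixed $B$, dependence affects only the constants. The range of $(\kappa,\gamma)$ in Theorem \ref{thm:main} is the one that \citet{MLT} state for i.i.d.\ data.

The screening property follows. Let $M_*$ be the set of candidates with nonzero coefficients in the population quantile regression on all covariates.

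\begin{thm}\label{thm:screen}
Under the conditions of Theorem \ref{thm:main}, suppose that $|qpcor_{\tau,j}|\ge C_0r_n^{1/2}n^{-\kappa}$ for all $j\in M_*$ and some $C_0>0$. Take $v_n=\frac12C_0r_n^{1/2}n^{-\kappa}$. Then, for some $c>0$ and all sufficiently large $n$,
\[
P(M_*\subseteq\hat M_{v_n})\ge1-|M_*|\exp(-c\,n^{1-2\kappa}/r_n).
\]
\end{thm}

\section{Summary}

Uniform convergence of the sample QPC can be proved without locating the quantile regression estimator. One feasible point of the dual program controls the residual signs, and it exists as soon as $O(r_n^2)$ bounded averages are close to their means. This yields the theorem of Chen and Lee with a smaller probability bound and a wider range of rates.

\appendix
\section{Proofs}

Subsection \ref{app:CL} comments on the earlier theorem. The proofs begin in Subsection \ref{app:lemmas} and do not depend on it.

\subsection{On Theorem 1 of Chen and Lee}\label{app:CL}

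Two steps in the earlier proof need repair, and our argument replaces both.
\begin{enumerate}
\item The proof of their Lemma 2 applies a blocking inequality with tail $2e^{-s}$ at $s=n^{1/2-\kappa}r_n^{-1/2}$, but carries forward an exponent of order $s^2$. We need no counterpart of that lemma.
\item The proof of their Lemma 3 takes the number of zero sample residuals to be zero almost surely. However, a basic solution of the quantile regression fits at least $|S_j|$ observations exactly. Lemma \ref{lem:fits} below bounds this number.
\end{enumerate}

To see that the lower bound on $\sigma_j$ cannot be omitted, take i.i.d.\ data with $\tau=1/2$ and $S_j=\{0\}$. Let $R_i,R_i'$ be uniform random signs, $D_i$ Bernoulli with mean $n^{-2}$, and $e_i$ standard normal, all independent. Set
\[
Y_{i+1}=R_i+e_i,\qquad X_{i,j}=n^{-2}R_i+D_iR_i'\quad(j\ge1).
\]
All the other conditions, including those we have dropped, hold with $\alpha_j^0=\theta_j^0=0$. Since $\sigma_j\ge1/n$, we have $|qpcor_{\tau,j}|\le1/n$. With probability at least $1-1/n$, every $D_i$ vanishes. By scale invariance, the sample QPC then equals that of the covariate $R_i$, which converges in probability to $E[R_i\operatorname{sign}(R_i+e_i)]>0$.

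\subsection{Notation and auxiliary lemmas}\label{app:lemmas}

Fix $j$ and drop it from the notation. Write $Z_i=X_{i,S_j}\in\mathbb R^d$, $r=r_n\ge d$, $\psi=\psi_\tau$ and $L=M_1+M_2$. Then $|V_i|\le L$ and $\|Z_i\|\le L\sqrt r$. If $d=0$, then $\hat\varepsilon=\varepsilon$ and $\hat V=V$, and the steps involving $Z$ are omitted.

Averaging Assumption \ref{a:density} over the other covariates shows that the density of $\varepsilon_i$ given $Z_i$ is at most $\overline f$, and at least $\underline f$ on $[-\eta_0,\eta_0]$. In particular $P(\varepsilon_i=0)=0$, so both population objectives can be differentiated under the expectation. Their first-order conditions are
\begin{equation}\label{eq:foc}
E[\psi(\varepsilon_i)Z_i]=0,\qquad E[V_iZ_i]=0.
\end{equation}

Let $N_\eta=\#\{i:|\varepsilon_i|\le\eta\}$ and $\hat N_0=\#\{i:\hat\varepsilon_i=0\}$. The first lemma is deterministic.

\begin{lem}\label{lem:sign}
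Let $\eta>0$. Suppose there are $\xi_1,\dots,\xi_n\in[\tau-1,\tau]$ such that $\sum_i\xi_iZ_i=0$, and $\xi_i=\psi(\varepsilon_i)$ whenever $|\varepsilon_i|>\eta$. Then
\[
\sum_{i=1}^n|\psi(\hat\varepsilon_i)-\psi(\varepsilon_i)|\le2N_\eta+\hat N_0.
\]
\end{lem}

To construct $\xi$, take a tolerance $t>0$ and put
\[
c_0=\frac{\underline f}{2\overline f},\qquad K=\frac{L}{c_0\underline fm},\qquad \eta=Krt,\qquad I_i=1(|\varepsilon_i|\le\eta).
\]
Inside the band $|\varepsilon_i|\le\eta$, replace $\psi(\varepsilon_i)$ by its conditional mean:
\[
\zeta_i=(1-I_i)\psi(\varepsilon_i)+I_i\,E[\psi(\varepsilon_i)\mid Z_i,\,I_i=1].
\]
Let $\Omega$ be the event that $|\En h-Eh|\le t$ for every scalar entry $h$ of
\begin{equation}\label{eq:list}
I,\quad V^2,\quad \psi(\varepsilon)V,\quad VZ,\quad \zeta Z,\quad ZZ^T,\quad IZZ^T.
\end{equation}
On $\Omega$, the vector averages are within $\sqrt r\,t$ of their means in Euclidean norm. The matrix averages are within $rt$ of their means in Frobenius norm, and hence in operator norm.

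\begin{lem}\label{lem:dual}
If $\eta\le\eta_0$, then on $\Omega$ there exists $\xi$ as in Lemma \ref{lem:sign}.
\end{lem}

\begin{lem}\label{lem:fits}
For every integer $q\ge1$, $P(\hat N_0>qd)\le n\beta(q)$.
\end{lem}

To bound $P(\Omega^c)$ we use the following scalar inequality.

\begin{thm*}[Merlev\`ede, Peligrad and Rio, 2009, Theorem 1]
Let $W_1,W_2,\dots$ be centered real random variables with $|W_i|\le M$ and strong mixing coefficients at most $e^{-Bk}$ at lag $k$. There is $c_B>0$, depending only on $B$, such that for $n\ge4$ and $x\ge0$,
\begin{equation}\label{eq:mpr}
P\Big(\Big|\sum_{i=1}^nW_i\Big|\ge x\Big)\le2\exp\Big(-\frac{c_Bx^2}{nM^2+Mx\log n\log\log n}\Big).
\end{equation}
\end{thm*}

\subsection{Proof of Lemma \ref{lem:sign}}

\begin{proof}
The subdifferential of $\rho_\tau$ is $\{\psi(u)\}$ at $u\ne0$ and $[\tau-1,\tau]$ at $0$. The first-order condition for $\hat\alpha$ therefore gives numbers $a_i\in[\tau-1,\tau]$ such that $\sum_ia_iZ_i=0$, and $a_i=\psi(\hat\varepsilon_i)$ whenever $\hat\varepsilon_i\ne0$.

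For all real $u$ and all $x\in[\tau-1,\tau]$,
\begin{equation}\label{eq:mono}
(\psi(u)-x)\,u=|\psi(u)-x|\,|u|.
\end{equation}
Hence $(a_i-\xi_i)\hat\varepsilon_i\ge0$ for every $i$. Since $\hat\varepsilon_i-\varepsilon_i=Z_i^T(\alpha^0-\hat\alpha)$ and $\sum_i(a_i-\xi_i)Z_i=0$,
\[
0\le\sum_i(a_i-\xi_i)\hat\varepsilon_i=\sum_i(a_i-\xi_i)\varepsilon_i
\le\eta N_\eta-\eta\sum_{i:\,|\varepsilon_i|>\eta}|a_i-\psi(\varepsilon_i)|.
\]
The last step uses $|a_i-\xi_i|\le1$ inside the band, and $\xi_i=\psi(\varepsilon_i)$ together with \eqref{eq:mono} outside it.

Thus the indices outside the band contribute at most $N_\eta$ to $\sum_i|a_i-\psi(\varepsilon_i)|$. So do the indices inside it, as each term is at most one. Finally, $\sum_i|\psi(\hat\varepsilon_i)-a_i|\le\hat N_0$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:dual}}

\begin{proof}
Given $Z_i$, each of the events $\{-\eta\le\varepsilon_i<0\}$ and $\{0\le\varepsilon_i\le\eta\}$ has probability between $\underline f\eta$ and $\overline f\eta$. Consequently $P(\varepsilon_i<0\mid Z_i,\,I_i=1)\in[c_0,1-c_0]$, so
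\begin{equation}\label{eq:room}
\zeta_i\in[\tau-1+c_0,\ \tau-c_0]\quad\text{whenever }I_i=1.
\end{equation}
It also follows that $\lambda_{\min}(E[I_iZ_iZ_i^T])\ge2\underline fm\eta$. By iterated expectations and \eqref{eq:foc}, $E[\zeta_iZ_i]=E[\psi(\varepsilon_i)Z_i]=0$.

Let $G=\En[IZZ^T]$. Since $rt=\eta/K\le\underline fm\eta$, on $\Omega$ we have $\lambda_{\min}(G)\ge\underline fm\eta$ and $\|\En[\zeta Z]\|\le\sqrt r\,t$. Define
\[
b=G^{-1}\En[\zeta Z],\qquad \xi_i=\zeta_i-I_iZ_i^Tb.
\]
Then $\En[\xi Z]=\En[\zeta Z]-Gb=0$, and $\xi_i=\psi(\varepsilon_i)$ when $I_i=0$. Moreover,
\[
|Z_i^Tb|\le\frac{L\sqrt r\cdot\sqrt r\,t}{\underline fm\eta}=\frac{L}{\underline fmK}=c_0.
\]
By \eqref{eq:room}, $\xi_i\in[\tau-1,\tau]$ also when $I_i=1$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fits}}

\begin{proof}
Split $\{1,\dots,n\}$ into residue classes modulo $q$. If $\hat N_0>qd$, then some class contains $d+1$ observations $(Z_i,Y_{i+1})$ on a common hyperplane $\{y=z^T\alpha\}$.

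If the observations in a class were independent, this would have probability zero. Indeed, given their regressors, any $d+1$ responses would have a joint density on $\mathbb R^{d+1}$. The hyperplane condition places them in the column space of their $(d+1)\times d$ regressor matrix, which is a Lebesgue null set.

Successive members of a class are $q$ periods apart. Separating them one at a time, the definition of $\beta(q)$ and the triangle inequality show that the law of a class of size $k\ge1$ is within $(k-1)\beta(q)$ of the product of its marginals in total variation. The event therefore has probability at most $k\beta(q)$ for that class. The class sizes sum to $n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Take $t=\delta r^{-1/2}n^{-\kappa}$, where the constant $\delta>0$ is chosen at the end. The conditions on $\kappa$ and $\gamma$ give
\begin{equation}\label{eq:rates}
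rt\to0,\qquad t\log n\log\log n\to0,\qquad nt^2/\log n\to\infty.
\end{equation}
Below, $n$ is sufficiently large, uniformly in $j$. In particular $\eta\le\eta_0$, $rt\le m/2$ and $1/n\le t\le1$.

\emph{The good event.} The list \eqref{eq:list} has at most $7r^2$ entries. Each is a fixed function of one observation and is bounded by $L^2$. Apply \eqref{eq:mpr} to each centered entry with $M=2L^2$ and $x=nt$, and apply Lemma \ref{lem:fits} with $q=\lceil nt\rceil\le2nt$. The event $\Omega\cap\{\hat N_0\le2nrt\}$ then fails with probability at most
\begin{equation}\label{eq:prob}
14r^2e^{-c_Bnt^2/(6L^4)}+ne^{-Bnt}\le e^{-c_1nt^2}
\end{equation}
for some $c_1>0$, by \eqref{eq:rates}. We work on this event from now on.

\emph{The residuals.} We have $N_\eta/n=\En I\le2\overline f\eta+t$. Lemmas \ref{lem:sign} and \ref{lem:dual} give
\begin{equation}\label{eq:signs}
\En|\psi(\hat\varepsilon)-\psi(\varepsilon)|\le2(2\overline f\eta+t)+2rt\le4(\overline fK+1)\,rt.
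\end{equation}
The vector $V-\hat V$ is the least squares projection of $V$ on the regressors $Z$. We have $\lambda_{\min}(\En[ZZ^T])\ge m/2$, and $\|\En[VZ]\|\le\sqrt r\,t$ by \eqref{eq:foc}. Therefore
\begin{equation}\label{eq:ols}
\|V-\hat V\|_n^2=\En[VZ]^T\big(\En[ZZ^T]\big)^{-1}\En[VZ]\le2rt^2/m.
\end{equation}

\emph{The ratio.} Put $\phi=E[\psi(\varepsilon_i)V_i]$ and $\hat\phi=\En[\psi(\hat\varepsilon)\hat V]$. As $|\psi|\le1$, $|V_i|\le L$ and $\hat\sigma=\|\hat V\|_n$,
\begin{align*}
|\hat\phi-\phi|&\le\|\hat V-V\|_n+L\,\En|\psi(\hat\varepsilon)-\psi(\varepsilon)|+t,\\
|\hat\sigma-\sigma|&\le\|\hat V-V\|_n+\frac{|\En V^2-\sigma^2|}{\sigma}\le\|\hat V-V\|_n+\frac{t}{\sqrt{c_\sigma}}.
\end{align*}
By \eqref{eq:signs} and \eqref{eq:ols}, the two right-hand sides sum to at most $C_1rt$, where $C_1$ does not depend on $\delta$. In particular $\hat\sigma\ge\sqrt{c_\sigma}/2$ for large $n$. Since $|\phi|\le\sigma$,
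\[
\big|\widehat{qpcor}_{\tau,j}-qpcor_{\tau,j}\big|
\le\frac{|\hat\phi-\phi|+|\hat\sigma-\sigma|}{\sqrt{\tau(1-\tau)}\,\hat\sigma}
\le C_2rt=C_2\delta\,r^{1/2}n^{-\kappa},
\]
where $C_2=2C_1/\sqrt{\tau(1-\tau)c_\sigma}$.

Choose $\delta=C^*/(2C_2)$ and $c=c_1\delta^2$. By \eqref{eq:prob},
\begin{equation}\label{eq:single}
P\Big(\big|\widehat{qpcor}_{\tau,j}-qpcor_{\tau,j}\big|\ge C^*r_n^{1/2}n^{-\kappa}\Big)\le\exp(-c\,n^{1-2\kappa}/r_n).
\end{equation}
Summing over $j=1,\dots,p_n$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:screen}}

\begin{proof}
If $j\in M_*\setminus\hat M_{v_n}$, then $|\widehat{qpcor}_{\tau,j}-qpcor_{\tau,j}|\ge\frac12C_0r_n^{1/2}n^{-\kappa}$. Apply \eqref{eq:single} with $C^*=C_0/2$ and sum over $j\in M_*$.
\end{proof}

\end{document}
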